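# EVALUATING BLACK-BOX POLICY UPDATES WITH THE OPTIMAL NUMBER OF AUDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A small policy update can be evaluated with few audits if both policies disclose their probabilities. We ask whether this saving survives when the policies can only be sampled. Responses have $n$ tokens from an alphabet of size $K$, an interaction asks one policy to complete a prefix, and an audit reveals one missing reward. Let $H$ be the $\ell_1$ distance between the two response distributions, weighted by the chance that a reward is missing. We estimate the change in expected reward to accuracy $\epsilon$ with $\widetilde O(Kn/\epsilon^2)$ interactions and $\widetilde O(1+H^2/\epsilon^2)$ audits. Up to logarithms, this audit count cannot be improved even with known probabilities. The method never estimates the probability of a response, a task whose cost is quadratic in $n$. It simulates magnified versions of the update and interpolates back to the actual one. We also prove a matching lower bound on interactions. When the alphabet is bounded or the responses are long, the bounds determine all sufficient budgets up to logarithms.

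## 1 INTRODUCTION

Consider a model that writes 10,000 binary tokens, each by a fair coin. An update moves every token probability by $0.00005$, in a direction that depends on the preceding text. The two distributions of complete responses are then at $\ell_1$ distance below $0.01$. We want the change in expected reward to accuracy $0.001$, and every reward must be purchased. Comparing independent responses takes on the order of a million audits. An evaluator who knows the probabilities needs on the order of a hundred. Sharing random seeds helps little, because the two responses still separate about 39% of the time.

Earlier work covers the case of known probabilities. Anonymous (2026) studies updates under censored feedback, charges separately for producing and inspecting outcomes, and identifies $H^2/\epsilon^2$ as the audit scale. Its rule inspects each action in proportion to the change in its probability, so it needs those probabilities. For a sequential policy they can be estimated by sampling from prefixes. However, relative accuracy $\eta$ for one binary response costs order $n^2/\eta^2$ samples, and this is optimal (Adar et al., 2025). Estimating $H^2/\epsilon^2$ responses to relative accuracy $H$ would therefore use order $n^2/\epsilon^2$ interactions.

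We remove all access to probabilities and seeds. The evaluator knows neither the policies, the missingness rates, nor the size of the update. Can it still use only about $H^2/\epsilon^2$ audits, and how many outcomes must it generate to do so?

Our method uses repeated samples at a prefix to exaggerate the difference between the two next-token distributions. Doing this along a response simulates an update many times larger than the real one, whose effect is visible in a few audits. Randomized alarms end the magnification before the accumulated difference becomes large. The expected reward is then a bounded polynomial in the magnification factor, and interpolation recovers the real change.

- **How many audits are needed.** Sampling access attains the known-probability audit rate for every pair of policies and every pattern of missingness, with an interaction count linear in $n$ (Sections 3–4).
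- **What the saving costs.** For a bounded alphabet or long responses, every adaptive evaluator that saves more than a polylogarithmic factor in audits needs nearly $Kn/\epsilon^2$ interactions (Section 5).
- **When the saving is nearly free.** For a bounded alphabet, the audit count $\widetilde O(1+\|\pi'-\pi\|_1^2/\epsilon^2)$ needs no more generated tokens than an ordinary comparison, up to logarithms (Section 3).

## 2 What can be learned from sampled responses?

### 2.1 Prefixes, outcomes, and the two costs

A response is a string $x\in\Sigma^n$, where $|\Sigma|=K\ge2$. A policy specifies a next-token distribution after every prefix. The current policy is $\pi$ and the proposed policy is $\pi'$. Whenever $x$ is produced, it receives a fresh reward $R\in[0,1]$ and visibility indicator $G\in\{0,1\}$. Their joint law depends only on $x$ and is otherwise arbitrary.

In an *interaction*, the evaluator chooses a policy and a prefix, possibly empty or complete. The policy completes it, and the evaluator observes $(x,G,GR)$. An *audit* discloses $R$ for a produced outcome with $G=0$. All choices may depend on earlier observations.

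### 2.2 The weight of the missing rewards

Following Anonymous (2026), with responses in the role of actions, put

$$p(x)=\mathbb P(G=0\mid x),\qquad s(x)=\mathbb E[GR\mid x],\qquad h(x)=\mathbb E[R\mid x,G=0].$$

With $d=\pi'-\pi$, the reward change and the missing weight are

$$D=\sum_x d(x)\bigl(s(x)+p(x)h(x)\bigr),\qquad H=\sum_x|d(x)|\,p(x). \tag{1}$$

In worst-case statements, $H\in(0,1]$ denotes an upper limit on this weight. Call budgets $(T,N)$ *sufficient* if some evaluator, on every system within that limit, uses at most $T$ interactions and $N$ audits in expectation and estimates $D$ within $\epsilon$ with probability at least $3/4$. The letters $c$ and $C$ denote positive universal constants.

**Proposition 1 (Whole responses give no saving).** *Let $\epsilon\le cH$, and restrict the evaluator to the empty prefix. If $(T,N)$ is sufficient and $T\le c\,2^{n/4}$, then $N\ge c/\epsilon^2$.*

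Independent long responses rarely share a long prefix, so they do not show where the policies differ. Appendix A.1 gives the proof. From now on the evaluator may supply prefixes.

## 3 How many audits are needed without probabilities?

The following result holds for each system separately. The evaluator is not told $H$.

**Theorem 2 (Audits at the known-probability rate).** *Let $0<\epsilon,\delta\le1/2$ and $L=\lceil\log(4n/\epsilon)\rceil$. There is an evaluator whose output satisfies $|\widehat D-D|\le\epsilon$ with probability at least $1-\delta$ on every system. Its costs satisfy*

$$\mathbb E[\text{interactions}]\le C\,\frac{Kn}{\epsilon^2}\,L^8\log\frac1\delta,\qquad \mathbb E[\text{audits}]\le C\Bigl(1+\frac{H^2}{\epsilon^2}\Bigr)L^6\log\frac1\delta. \tag{2}$$

No lower bound on token probabilities or upper bound on likelihood ratios is assumed. The policies may differ completely on responses whose rewards are visible. The proof uses $K$ only to bound the support of each next-token distribution, so it also covers top-$K$ decoding from a larger vocabulary. Random prompts can be included by drawing a fresh prompt in every run and averaging $H$ over prompts.

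If generation can be interrupted, it is natural to count newly generated tokens instead of interactions.

**Corollary 3 (Token cost).** *Replace $H$ by $\|\pi'-\pi\|_1$. Then Theorem 2 holds with the first bound in (2) counting all generated tokens. Conversely, under the promise $\|\pi'-\pi\|_1\le H$ with $\epsilon\le cH$, success probability $3/4$ requires $cn/\epsilon^2$ expected tokens, even with unlimited audits.*

For a bounded alphabet, one evaluator is therefore optimal in tokens and audits simultaneously, up to logarithms. Appendix A.5 proves both results.

## 4 Magnifying a small update

The evaluator first builds a list of missing outcomes with signed weights, using no audits. The weighted sum of their rewards approximates the missing part of $D$, and their total absolute weight is $\widetilde O(H+\epsilon)$. It then audits in proportion to absolute weight. Throughout this section, set

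$$J=\lceil\log_2(1/\epsilon)\rceil,\qquad \eta=e^{-20L},\qquad b_j=10L\,2^j\quad(0\le j\le J). \tag{3}$$

These choices give $L\ge3$, $J+2\le2L$, $2^J\le2/\epsilon$ and $e^{-L}\le\epsilon/(4n)$.

### 4.1 Restricting attention to missing outcomes

Write $\pi_-=\pi$ and $\pi_+=\pi'$. *Mark* every missing outcome, and mark each visible outcome independently with probability $\epsilon$. A response is thus marked with probability $\tilde p(x)=p(x)+\epsilon(1-p(x))$.

Define distributions $P_\pm$ on strings of length $n+1$, using auxiliary symbols $0$ and $1$. Set $P_\pm(1x)=\pi_\pm(x)\tilde p(x)$, and put the remaining mass on the all-zero string. Let $F(1x)=p(x)h(x)/\tilde p(x)$ and $F(0\cdots0)=0$. Then $F(1x)$ is the mean of $(1-G)R$ for a marked outcome with response $x$. Writing $PF$ for the mean of $F$ under $P$,

$$D=\sum_xd(x)s(x)+P_+F-P_-F,\qquad \Delta:=\tfrac12\|P_+-P_-\|_1\le H+2\epsilon. \tag{4}$$

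To continue the prefix $1u$ under $P_\pm$, ask $\pi_\pm$ to complete $u$ until the outcome is marked. If one attempt succeeds with probability $g_\pm(u)\ge\epsilon$, the expected cost is $\kappa_\pm(1u)=1/g_\pm(u)$. The first symbol costs $\kappa_\pm(\varnothing)=1$, and prefixes beginning with $0$ cost nothing. Since $P_\pm(a\mid1u)=\pi_\pm(a\mid u)g_\pm(ua)/g_\pm(u)$,

$$\kappa_\pm\le\frac1\epsilon,\qquad \sum_aP_\pm(a\mid u)\kappa_\pm(ua)\le\kappa_\pm(u),\qquad \sum_{|u|=t}P_\pm(u)\kappa_\pm(u)\le1. \tag{5}$$

The third inequality follows from the second by induction.

### 4.2 Turning each step into a coin

Fix a prefix $u$. Write $q_\pm=P_\pm(\cdot\mid u)$, $q=(q_++q_-)/2$ and $X=(q_+-q_-)/(q_++q_-)$. Draw one letter from each of $q_+$ and $q_-$, and put the two in random order. The resulting pair $(a,a')$ has probability $Q(a,a')$, and we attach to it a number $Y\in[-1,1]$:

$$Q(a,a')=q(a)q(a')\bigl(1-X(a)X(a')\bigr),\qquad Y=\frac{X(a)-X(a')}{1-X(a)X(a')}. \tag{6}$$

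To *choose with bias $\beta$* means to append $a$ with probability $(1+\beta)/2$ and $a'$ otherwise. We have $Q\cdot(1+Y)=q_+(a)q_-(a')$ and $Q\cdot(1-Y)=q_-(a)q_+(a')$. Hence bias $Y$ produces a letter from $q_+$, and bias $-Y$ produces a letter from $q_-$.

Although $Y$ is unknown, we can flip a $\pm1$ coin with mean $Y$. Repeatedly draw a fair sign $\sigma$ and a letter from $q_\sigma$, and return $\sigma$ when the letter equals $a$. This coin has mean $X(a)$ and takes $1/q(a)$ draws on average. Now flip the coins for $a$ and $a'$ until they disagree, and return the first. The result has mean $Y$. Averaged over the pair, its expected number of draws is

$$\sum_{Q(a,a')>0}Q(a,a')\,\frac{2\,[1/q(a)+1/q(a')]}{1-X(a)X(a')}\le 2\sum_{a,a'}\bigl(q(a)+q(a')\bigr)\le4K. \tag{7}$$

### 4.3 Stopping before the difference becomes large

Let $Y_t$ belong to the pair drawn at step $t$. Magnification by $z$ is stable while $z^2\sum_tY_t^2$ is small. We monitor this sum through an alarm that sounds at a rate proportional to $Y_t^2$.

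**Lemma 4 (A randomized alarm).** *For $b\ge2$, there is a test that uses at most $Cb^2L^2$ expected flips of a coin with mean $y$ and sounds with probability $A_b(y)$, where*

$$A_b(y)\ge\begin{cases}b^2y^2/2,&|y|\le1/b,\\ 1-\eta,&|y|>1/b,\end{cases}\qquad A_b(y)\le3\eta+86\min\{1,b^2y^2\}. \tag{8}$$

Alarm $j$ is this test with sensitivity $b_j$. Alarms use independent flips and are run after the pair is drawn but before the letter is chosen. Let $\tau_j$ be the first step at which one of alarms $0,\dots,j$ sounds, or $\infty$ if none does. Set $\tau_{-1}=\infty$ and $\tau_{J+1}=1$, so that $\tau_{j+1}\le\tau_j$ throughout.

**Lemma 5 (Alarms are rare for small updates).** *If every choice has bias $-Y_t$, then $\mathbb P(\tau_j<\infty)\le CL\,2^j\Delta+\epsilon$ for $0\le j\le J$.*

Appendix A.2 proves both lemmas.

### 4.4 Interpolating back to the actual update

A *run* has a level $j\in\{-1,\dots,J\}$ and a magnification $z$. It uses alarms $0,\dots,\min(j+1,J)$, and its target bias at step $t$ is

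$$\begin{cases}-Y_t,&t<\tau_{j+1}&\text{(phase 1)},\\ zY_t,&\tau_{j+1}\le t<\tau_j&\text{(phase 2)},\\ Y_t,&t\ge\tau_j&\text{(phase 3)}.\end{cases} \tag{9}$$

Biases $\pm Y_t$ take one flip. At level $-1$ we use only $z=\pm1$. At level $j\ge0$ we allow $|z|\le2^j$. A phase-2 choice then averages $\lceil8\cdot4^j\log(2/\eta)\rceil$ fresh flips to obtain $S$, and uses the bias $zS$ clipped to $[-1,1]$.

After the choice at step $\tau_{\max(j,0)}$, the run completes its string directly, under $P_+$ if $j\ge0$ and under $P_z$ if $j=-1$. If $\tau_{j+1}=\infty$ or the string is all zero, it returns nothing. Otherwise it returns the marked outcome from its completion. A string built entirely by choices is submitted as a complete prefix until a marked outcome appears. Let $\widetilde V_j(z)$ be the mean of $(1-G)R$ for the returned outcome, counting an empty return as zero.

**Lemma 6 (Interpolation).** *For each level there are finitely many admissible magnifications $z_{ji}$ and coefficients $c_{ji}$, depending only on $j$ and $L$, such that*

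$$\|c_j\|_1\le W_j:=80L\,2^{-j},\qquad \Bigl|\sum_{j,i}c_{ji}\widetilde V_j(z_{ji})-(P_+F-P_-F)\Bigr|\le\frac{\epsilon}{10}. \tag{10}$$

**Lemma 7 (Cost of a run).** *A run at level $j$ uses at most $CKn\,4^jL^4$ expected interactions.*

Appendices A.3 and A.4 give the proofs. The evaluator is as follows.

1. At each level $j$, make $M_j=\lceil800LW_j^2/\epsilon^2\rceil$ independent runs. Each run selects $z_{ji}$ with probability $|c_{ji}|/\|c_j\|_1$ and gives its outcome the weight $\operatorname{sign}(c_{ji})\|c_j\|_1/M_j$.
2. Keep the returned outcomes whose rewards are missing. Let $\widehat H$ be their total absolute weight.
3. Draw $\lceil400\widehat H^2/\epsilon^2\rceil$ of them with replacement, in proportion to absolute weight, and audit them. Average $\widehat H\operatorname{sign}(\text{weight})R$, using zero if the list is empty.
4. Add the difference between the means of $GR$ in $\lceil200/\epsilon^2\rceil$ ordinary responses from $\pi'$ and from $\pi$.

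Two cancellations explain (2). A run at level $j$ costs order $4^j$, but its coefficients have order $2^{-j}$, so only order $4^{-j}/\epsilon^2$ runs are needed. The run returns an outcome with probability of order at most $2^j(H+\epsilon)$, so the level contributes weight of order at most $H+\epsilon$.

## 5 How many interactions does the saving require?

An ordinary comparison uses order $1/\epsilon^2$ interactions. The next theorem shows when the extra factor $Kn$ is unavoidable.

**Theorem 8 (Necessary budgets).** *Let $\epsilon\le cH$ and $\Lambda=\log(Kn/\epsilon)$. Every sufficient pair $(T,N)$ satisfies the following.*

*(a) $T\ge c/\epsilon^2$ and $N\ge cH^2/\epsilon^2$.*

*(b) If $N\le c/(\epsilon^2\Lambda^5)$, then $T\ge cn/(\epsilon^2\Lambda^5)$.*

*(c) If $N\le c/(\epsilon^2\Lambda^5)$ and $n\ge4\log_2(20/\epsilon)$, then*

$$T\ge\frac{c\,Kn}{\epsilon^2\Lambda^5}\,\min\Bigl\{1,\frac{nH^2}{N\epsilon^2}\Bigr\}. \tag{11}$$

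Part (a) holds even with known probabilities, and its audit bound is that of Anonymous (2026). For the other parts, the update and the reward depend on hidden signs attached to every prefix. Generated tokens become informative only when audits expose the corresponding signs. Appendix A.6 bounds this overlap for every adaptive evaluator.

**Corollary 9 (All sufficient budgets).** *Let $\epsilon\le cH$. Suppose that $K$ is bounded, or that $n\ge\max\{H^{-2},4\log_2(20/\epsilon)\}$. Up to constants and powers of $\Lambda$, the pair $(T,N)$ is sufficient exactly when*

$$\Bigl(T\gtrsim\frac1{\epsilon^2}\ \text{ and }\ N\gtrsim\frac1{\epsilon^2}\Bigr)\qquad\text{or}\qquad\Bigl(T\gtrsim\frac{Kn}{\epsilon^2}\ \text{ and }\ N\gtrsim\frac{H^2}{\epsilon^2}\Bigr). \tag{12}$$

The ordinary comparison and Theorem 2 give sufficiency. Theorem 8 gives necessity, because the minimum in (11) equals one when $nH^2\ge1$ and $N\le1/\epsilon^2$. Thus extra interactions save almost no audits until their number approaches $Kn/\epsilon^2$. At that point the entire known-probability saving becomes available.

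## 6 Using the estimate to accept an update

To decide the sign of $D$, apply Theorem 2 with $\epsilon_k=2^{-k}$ and $\delta_k=\delta/(2k^2)$ for $k=1,2,\dots$. Stop when $|\widehat D_k|>\epsilon_k$. With probability at least $1-\delta$ all estimates are accurate. On that event the returned sign is correct, and the test stops no later than the first stage with $\epsilon_k<|D|/2$. The stages up to that one use $\widetilde O(Kn/D^2)$ interactions and $\widetilde O(1+H^2/D^2)$ audits in expectation. Fresh runs with summable error allowances give the same guarantee for adaptively proposed updates.

## 7 Related work

**Choosing which rewards to inspect.** The closest work is Anonymous (2026), from which we take the two costs, the quantity $H$, and proportional auditing. Active comparison and active testing also choose labels from quantities that the evaluator can compute (Sawade et al., 2012; Kossen et al., 2021). Sequential comparisons of black-box policies score the trials they run (Snyder et al., 2026). Coupled generation reduces variance when the evaluator controls the sampler's randomness (Corvelo Benz et al., 2025).

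**Sampling from prefixes.** With conditional samples, equality of two distributions on $\{0,1\}^n$ can be tested in $\widetilde O(n/\epsilon^2)$ queries (Adar et al., 2024). Estimating individual probabilities has quadratic cost (Adar et al., 2025). Theorem 2 places audit-optimal evaluation at the cheaper of these two scales.

**Tools used in the proofs.** Our coins combine von Neumann's procedure with a Bernoulli race (Dughmi et al., 2017). Magnifying a bias is a Bernoulli-factory operation (Nacu & Peres, 2005). The levels follow multilevel Monte Carlo (Giles, 2008), and the alarm follows Levin's work-investment strategy (Goldreich, 2017). Enlarging a perturbation and extrapolating is also used in quantum error mitigation (Temme et al., 2017). Lemma 5 adapts the weak-type square-function inequality (Burkholder, 1966). The lower bound uses paired perturbations (Paninski, 2008) and the heavy–light decomposition of a tree (Sleator & Tarjan, 1983).

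## 8 Conclusion

The audit saving from a small update does not require its probabilities. The ability to continue a prefix is enough, at a price in interactions that is linear in response length and alphabet size.

The results are theoretical, and the logarithmic factors are too large for the procedure to be practical as stated. One range of budgets remains open. When $K$ is large and $nH^2<1$, we do not determine the interaction cost for audit budgets between $nH^2/\epsilon^2$ and $1/\epsilon^2$. Our proof that the factor $K$ is necessary also requires responses of at least logarithmic length.

## A FULL PROOFS

### A.1 Hard systems and the proof of Proposition 1

In every lower bound, we stop the evaluator before it exceeds $T'=100T$ interactions or $N'=100N$ audits. By Markov's inequality, this lowers its success probability by at most $0.02$.

**The systems.** Choose an even $K'\le K$, an integer $1\le n'\le n$, an amplitude $0<\omega\le1/2$ and a correlation $0<\rho\le1$. Put $\lambda=1/\sqrt{n'}$ and $\theta=\omega\lambda$. Identify $K'$ letters with pairs $(k,\xi)$, where $k\le K'/2$ and $\xi=\pm1$. Other letters are never generated. Prefixes containing them have identical continuations under both policies and fair rewards, so they carry no information.

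The last $n'$ positions are *active*, and a prefix preceding an active position is a *node*. Given a hypothesis $\sigma=\pm1$, draw independent signs $\alpha_{vk}$ with mean zero and $s_v$ with mean $\sigma\rho$, for all nodes $v$ and indices $k$. The policy $\pi$ is uniform on the $K'$ letters. The policy $\pi'$ is uniform at inactive positions, and

$$\pi'\bigl((k,\xi)\mid v\bigr)=\frac{1+\theta s_v\alpha_{vk}\xi}{K'}. \tag{13}$$

All rewards are missing. For a response with letter $(k_t,\xi_t)$ at node $v_t$, put $\zeta_t=\alpha_{v_tk_t}\xi_t$. Its reward is Bernoulli with mean

$$\frac12+\frac14\sin\Bigl(\lambda\sum_t\zeta_t\Bigr)=\frac12+\frac14\operatorname{Im}\prod_t(\cos\lambda+i\zeta_t\sin\lambda). \tag{14}$$

Each active position contributes relative entropy at most $\theta^2$, so Pinsker's inequality gives $\|\pi'-\pi\|_1\le\sqrt2\,\omega$.

Under $\pi$, the sine has mean zero. Under $\pi'$, after averaging over the hidden signs, the $\zeta_t$ are independent with mean $\sigma\rho\theta$. Hence $\mathbb ED=\frac14\operatorname{Im}(\cos\lambda+i\sigma\rho\theta\sin\lambda)^{n'}$. This power has modulus between $(1-\lambda^2/2)^{n'}\ge1/2$ and $1$. Its argument is $\sigma$ times $n'\arctan(\rho\theta\tan\lambda)\in[0.75\rho\omega,1.56\rho\omega]$. Therefore

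$$\rho\omega/12\le\sigma\,\mathbb ED\le\rho\omega/2. \tag{15}$$

We always take $\rho\omega=36\epsilon$, so that $\sigma\mathbb ED\ge3\epsilon$. When $\rho=1$, the value of $D$ does not depend on $\alpha$ and equals $\mathbb ED$.

**Proof of Proposition 1.** Take $K'=2$, $n'=\lceil n/2\rceil$ and $\rho=1$. Two of the generated responses share their inactive part with probability at most $T'^2\,2^{-\lfloor n/2\rfloor}\le0.01$. Outside this event, the experiment agrees with one in which every response receives fresh hidden signs.

In that experiment, responses are uniform and independent of their rewards. Rewards have mean $1/2$ under $\pi$ and $1/2+D$ under $\pi'$, where $|D|\le18\epsilon$. Only audits distinguish the hypotheses, and each contributes relative entropy at most $C\epsilon^2$. The sign of $\widehat D$ identifies $\sigma$ with probability at least $0.72$. Pinsker's inequality gives $N'\ge c/\epsilon^2$. ∎

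### A.2 The alarms

#### A.2.1 Proof of Lemma 4

Let $I=\lceil\log_4(1/\eta)\rceil$ and $t_i=2^{-i}/b$. For each $i=0,\dots,I$, independently with probability $4^{-i}$, average $\lceil128t_i^{-2}\log(2/\eta)\rceil$ flips. Sound the alarm if this average has absolute value at least $t_i/4$. Also sound it unconditionally with probability $\eta$. The expected number of flips is at most $Cb^2L^2$. By Hoeffding's inequality, each average is within $t_i/8$ of $y$ except with probability $\eta$.

If $|y|>1/b$, test $0$ sounds with probability at least $1-\eta$. If $t_{i+1}<|y|\le t_i$ with $i\le I$, test $i$ gives $A_b(y)\ge4^{-i}(1-\eta)\ge b^2y^2/2$. If $|y|\le t_{I+1}$, then $b^2y^2\le\eta\le A_b(y)$.

For the upper bound, an accurate test $i$ sounds only when $t_i\le8|y|$. Thus

$$A_b(y)\le\eta+\tfrac43\eta+\sum_{i:\,t_i\le8|y|}4^{-i}\le3\eta+86b^2y^2.$$

Together with $A_b\le1$, this proves (8). ∎

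#### A.2.2 Proof of Lemma 5

We first bound the chance that one alarm of sensitivity $b\ge2$ ever sounds. If both $|X(a)|$ and $|X(a')|$ are at most $1/2$, the denominator of $Y$ is at least $3/4$. Otherwise we use $|Y|\le1$. In both cases $|Y|\le3\max\{|X(a)|,|X(a')|\}$. Both marginals of $Q$ equal $q$, so the alarm probability at a given prefix is at most

$$3\eta+C\sum_aq(a)\min\{1,b^2X(a)^2\}. \tag{16}$$

Let $M=(P_++P_-)/2$, and let $u_t$ be the prefix of length $t$. Under $M$,

$$U_t=\frac{P_+(u_t)-P_-(u_t)}{P_+(u_t)+P_-(u_t)}$$

is a martingale with $U_0=0$ and $\mathbb E_M|U_{n+1}|=\Delta$. Let $\varsigma$ be the first time that $|U_t|>1/b$. Doob's inequality gives $M(\varsigma<\infty)\le b\Delta$.

At a prefix with $U_{t-1}=U$, the next letter has probability $q(a)(1+UX(a))$ under $M$, and

$$U_t-U_{t-1}=\frac{(1-U^2)X(a)}{1+UX(a)}.$$

For $t\le\varsigma$ we have $|U|\le1/2$. The letter then has probability at least $q(a)/2$, and the increment has absolute value at least $|X(a)|/2$. The sum in (16) is consequently at most

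$$8\,\mathbb E_M\bigl[\min\{1,b^2(U_t-U_{t-1})^2\}\bigm|u_{t-1}\bigr].$$

To add these terms, let $\varphi(x)=x^2$ for $|x|\le2/b$ and $\varphi(x)=4|x|/b-4/b^2$ otherwise. This function is convex and at most $4|x|/b$. For $|x|\le1/b$,

$$\varphi(x+y)-\varphi(x)-\varphi'(x)y\ge\min\{y^2,b^{-2}\},$$

and the left side is nonnegative for every $x$. Summing along the martingale gives

$$\mathbb E_M\sum_{t\le\min(\varsigma,\,n+1)}\min\{1,b^2(U_t-U_{t-1})^2\}\le b^2\,\mathbb E_M\varphi(U_{n+1})\le4b\Delta.$$

With biases $-Y_t$, the string has law $P_-\le2M$. A union bound over $\{\varsigma<\infty\}$ and the steps $t\le\varsigma$ shows that the alarm sounds with probability at most $Cb\Delta+3(n+1)\eta$. Summing over $b_0,\dots,b_j$ proves the lemma. ∎

### A.3 Proof of Lemma 6

Define an *ideal run* by giving the two phase-2 choices the weights $(1\pm zY_t)/2$, where $z$ may be complex. Let $V_j(z)$ be the sum, over histories with $\tau_{j+1}<\infty$, of the history's weight times the value of $F$ on its string. This is a polynomial in $z$ with real coefficients.

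**Telescoping.** Let $P^{(j)}$ use bias $-Y_t$ before $\tau_j$ and bias $Y_t$ from then on. Thus $P^{(-1)}=P_-$ and $P^{(J+1)}=P_+$. The ideal run at level $j$ follows $P^{(j+1)}$ for $z=1$ and $P^{(j)}$ for $z=-1$. Histories with $\tau_{j+1}=\infty$ have the same weight in both cases. Hence

$$P_+F-P_-F=\sum_{j=-1}^J\bigl(V_j(1)-V_j(-1)\bigr). \tag{17}$$

At level $-1$ the actual run is ideal, and we use coefficients $\pm1$ at $z=\pm1$. Now fix $j\ge0$, and put $Z=2^j$ and $b=b_j$.

**A bound on a disk.** The state of a run consists of its prefix and phase. We claim that for $|z|\le2Z$, the ideal continuations from any state have total absolute weight at most $2$. In phase 3 their weight is $1$. For the other phases, use backward induction on the step.

Given a pair with $Y=y$, the run enters phase 3 with some probability $A\ge A_b(y)$. Otherwise its two choices have total absolute weight at most $\sqrt{1+|z|^2y^2}\le1+|z|^2y^2/2$. The total is therefore at most

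$$A+(1-A)(2+|z|^2y^2)=2-A+(1-A)|z|^2y^2.$$

If $|y|\le1/b$, then $|z|^2y^2\le b^2y^2/2\le A$. If $|y|>1/b$, then $(1-A)|z|^2y^2\le4Z^2\eta\le1/2\le A$. This proves the claim. In particular,

$$|V_j(z)|\le2\qquad\text{for }|z|\le2Z. \tag{18}$$

**Interpolation.** Let $m=20L$. Bernstein's inequality states that a real polynomial $f$ of degree at most $m$, with $|f|\le1$ on $[-Z,Z]$, satisfies $|f'(z)|\le m/\sqrt{Z^2-z^2}$ on $(-Z,Z)$ (Borwein & Erdélyi, 1995). Integrating gives

$$|f(1)-f(-1)|\le2m\arcsin(1/Z)\le4m/Z.$$

The dual unit ball of this polynomial space is the convex hull of the signed point evaluations. There are thus finitely many $z_{ji}\in[-Z,Z]$ and coefficients with $\|c_j\|_1\le4m/Z=W_j$ such that $\sum_ic_{ji}f(z_{ji})=f(1)-f(-1)$ for all polynomials of degree at most $m$.

By (18) and Cauchy's estimate, $V_j$ differs from its Taylor polynomial of degree $m$ by at most $2^{1-m}$ on $[-Z,Z]$. Therefore

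$$\Bigl|\sum_ic_{ji}V_j(z_{ji})-V_j(1)+V_j(-1)\Bigr|\le(2+4m)2^{1-m}. \tag{19}$$

**Clipping.** For real $|z|\le Z$, the actual phase-2 bias is $\psi(y)=\mathbb E[\operatorname{clip}(zS)]$. If $|y|\le1/b$, then $|zy|\le1/2$. Clipping then requires $|S-y|>1/(2Z)$, which has probability at most $\eta$, so $|\psi(y)-zy|\le Z\eta$. If $|y|>1/b$, then $|\psi(y)-zy|\le2Z$, but a phase-2 choice occurs with probability at most $\eta$.

The actual and ideal one-step transitions thus differ by at most $2Z\eta$ in $\ell_1$. Replace them one step at a time, keeping earlier steps actual and later steps ideal. Earlier steps have total weight $1$, and later steps have absolute weight at most $2$. This gives

$$|\widetilde V_j(z)-V_j(z)|\le4(n+1)Z\eta. \tag{20}$$

By (17), (19) and (20), the error in (10) is at most $2L\bigl[(2+4m)2^{1-m}+16m(n+1)\eta\bigr]$. The choices in (3) make this smaller than $\epsilon/10$. ∎

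### A.4 Proof of Lemma 7

Put $j'=\max(j,0)$, $Z=2^{j'}$, $b=b_{j'}$ and $\tau=\tau_{j'}$. The main step is to show that magnification does not steer the run toward expensive prefixes:

$$\mathbb E\bigl[\kappa_\pm(u_t)\mathbf 1\{\tau>t\}\bigr]\le5\qquad(0\le t\le n+1). \tag{21}$$

Every actual bias $\beta_t$ satisfies $|\beta_t|\le Z|Y_t|$. For a clipped choice, couple the flips with means $y$ and $-y$ monotonically, and call their averages $S$ and $S'$. Clipping is odd and 1-Lipschitz, so $|\psi(y)|\le\frac12|z|\,\mathbb E|S-S'|=|zy|$.

Fix a sign $\pm$. Compare the run with a reference process that uses the same pairs and alarms but always chooses with bias $\pm Y_t$. The reference string has law $P_\pm$. Let $\chi_t=\pm1$ record the choice at step $t$. Let $E_t$ be the event that $\tau>t$ and $|Y_i|\le1/b$ for all $i\le t$. On $E_t$, the likelihood ratio of the recorded pairs, alarm outcomes and choices is

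$$\mathcal L_t=\prod_{i\le t}\frac{1+\beta_i\chi_i}{1\pm Y_i\chi_i}.$$

Consider a step with $|y|\le1/b$, and put $\gamma=Z|y|\le1/2$. The logarithm of its factor lies in $[-4\gamma,4\gamma]$. Its mean under the run is a relative entropy, bounded by the chi-square divergence $4\gamma^2/(1-\gamma^2)\le6\gamma^2$. By Hoeffding's lemma, the $L$th moment of the factor is at most $\exp(14L^2\gamma^2)$. By (8), the step passes alarm $j'$ with probability at most $\exp(-b^2y^2/2)=\exp(-50L^2\gamma^2)$.

It follows that $\mathcal L_t^L\mathbf 1_{E_t}$ is a supermartingale under the run. Hence

$$\mathbb P(E_t,\ \mathcal L_t>e)\le e^{-L}\le\epsilon.$$

Also $\mathbb P(\tau>t,\ E_t^c)\le(n+1)\eta\le\epsilon$ by (8). Since $\kappa_\pm\le1/\epsilon$, these two events contribute at most $2$ to (21). On $E_t\cap\{\mathcal L_t\le e\}$, a change of measure and (5) bound the contribution by $e$. This proves (21).

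At a step $t\le\tau$, the alarms and the choice use at most $C4^jL^4$ expected flips, whatever the pair. By (7) and Wald's identity, the expected cost of the step given its prefix is at most

$$CK4^jL^4\bigl(\kappa_+(u_{t-1})+\kappa_-(u_{t-1})\bigr).$$

If $\tau=t$, the letter is chosen with bias $\pm Y_t$ and the string is completed under the corresponding $P_\pm$. The second inequality in (5) bounds the added expected cost by $\kappa_\pm(u_{t-1})$. If $\tau=\infty$, obtaining a marked outcome costs at most $\kappa_+(u_{n+1})$. Summing over steps and applying (21) proves the lemma. ∎

### A.5 Proofs of Theorem 2 and Corollary 3

**Accuracy.** The weighted sum of the rewards on the list is a sum of independent contributions from the runs. Its mean is $\sum_{j,i}c_{ji}\widetilde V_j(z_{ji})$, and its variance is at most $\sum_jW_j^2/M_j\le\epsilon^2/400$. Given the list and its rewards, step 3 is unbiased for this sum and has variance at most $\epsilon^2/400$. Step 4 is unbiased for $\sum_xd(x)s(x)$ and has variance at most $\epsilon^2/400$.

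By (4) and Lemma 6, the output has bias at most $\epsilon/10$ and variance at most $3\epsilon^2/400$. Chebyshev's inequality bounds its failure probability by $0.01$. The median of $O(\log(1/\delta))$ independent outputs fails with probability at most $\delta$.

**Interactions.** Since $W_j\ge\epsilon$, we have $M_j\le CL^34^{-j}/\epsilon^2$. By Lemma 7, each of the at most $2L$ levels costs at most $CKnL^7/\epsilon^2$ per repetition.

**Audits.** Before $\tau_{j+1}$, a run at level $j$ uses bias $-Y_t$. Lemma 5 therefore gives

$$\mathbb E\widehat H\le W_J+\sum_{j=-1}^{J-1}W_j\bigl(CL\,2^{j+1}\Delta+\epsilon\bigr)\le CL^3(H+\epsilon).$$

Moreover, $\operatorname{Var}\widehat H\le\sum_jW_j^2/M_j\le\epsilon^2/400$. One repetition thus uses at most $1+400\,\mathbb E\widehat H^2/\epsilon^2\le CL^6(1+H^2/\epsilon^2)$ expected audits. This proves Theorem 2. ∎

**Tokens.** Mark every outcome, so that $\tilde p=1$ and $\Delta=\frac12\|\pi'-\pi\|_1$. Drawing a letter now requires one generated token. Each run makes at most one completion, of at most $n$ tokens, and step 4 uses $O(n/\epsilon^2)$ tokens. The preceding bounds then give the first claim of Corollary 3.

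For the converse, use Appendix A.1 with $K'=2$, $n'=n$ and $\rho=1$, and disclose all signs $\alpha_{vk}$. Audits then carry no information about $\sigma$. Each generated token contributes relative entropy at most $C\theta^2\le C\epsilon^2/n$, so identifying $\sigma$ takes $cn/\epsilon^2$ expected tokens. ∎

### A.6 Proof of Theorem 8

#### A.6.1 The bounds in part (a)

Let the two policies produce different fixed responses, with all rewards visible. Give the first response Bernoulli mean $1/2$ and the second Bernoulli mean $1/2\pm2\epsilon$. Each interaction contributes relative entropy at most $C\epsilon^2$, so $T\ge c/\epsilon^2$.

Next, let $\pi$ be uniform on two responses, and let $\pi'$ move mass $H/2$ from one to the other. Hide all rewards, and give them Bernoulli means $1/2\mp2\epsilon/H$ and $1/2\pm2\epsilon/H$. Then $D=\pm2\epsilon$. Only audits are informative, and each contributes at most $C\epsilon^2/H^2$. Hence $N\ge cH^2/\epsilon^2$.

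#### A.6.2 A more informative experiment

For the remaining parts, we may assume $T\le Kn/\epsilon^2$ and $1\le N'\le100/\epsilon^2$. Use the systems of Appendix A.1 with the following parameters:

- For (b), take $K'=2$, $n'=n$, $\rho=1$ and $\omega=36\epsilon$.
- For (c), take $K'=2\lfloor K/2\rfloor$, $n'=\lceil n/2\rceil$, $\omega=H/2$ and $\rho=72\epsilon/H$.

In (c), $D$ is an average of at least $2^{\lfloor n/2\rfloor}\ge200/\epsilon^2$ independent terms in $[-1/4,1/4]$, one for each complete inactive part. By (15) and Chebyshev's inequality, $\sigma D\ge2\epsilon$ with probability at least $0.99$. In both cases, the truncated evaluator identifies $\sigma$ with probability at least $0.72$.

We now replace each audit by observations of individual hidden signs. The *load* of a node $v$ is the number of audits so far whose responses pass through it, including the current audit. Define the load of $(v,k)$ in the same way. An active step of the audited response is *common* if its pair $(v,k)$ has more than half the load of $v$, and *rare* otherwise.

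Put $\ell=\lceil\log_2(2N')\rceil\le C\Lambda$. The load at least halves at each rare step, so an audit has at most $\ell$ rare steps. Whenever a new index becomes common at $v$, the total load of the indices that have been common there at least doubles. Thus each node has at most $\ell$ such indices.

At a common step, disclose $\alpha_{vk}$ unless it has been disclosed already. Call this an observation of *strength* $1$. At a rare step, disclose a fresh sign $o$ with mean $\gamma_0\alpha_{vk}$. This is an observation of strength

$$\gamma_0=\begin{cases}\sqrt{\ell/n'},&\ell/n'\le1/4,\\ 1,&\text{otherwise}.\end{cases}$$

In both cases $\gamma_0^2\le4\ell/n'$.

These observations suffice to simulate the audit. In (14), replace $\zeta_t$ by $o\,\xi_t/\gamma_0$ at every rare step. The expectation is unchanged. The product has modulus $1$ if $\gamma_0=1$, and at most $(1+\lambda^2/\gamma_0^2)^{\ell/2}\le\sqrt e<2$ otherwise. The modified expression is therefore a valid Bernoulli mean, from which we draw the reward.

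#### A.6.3 The likelihood ratio

Let $\mathbb P_\pm$ be the laws of the enlarged record under $\sigma=\pm1$. Let $\mathbb P_0$ be its law when the $s_v$ are fair signs. Define $\mu_{vk}=\alpha_{vk}$ if that sign has been observed with strength $1$, and otherwise

$$\mu_{vk}=\tanh\Bigl(\sum o\,\operatorname{artanh}\gamma_0\Bigr),$$

where the sum runs over the observations of $\alpha_{vk}$. Similarly, put

$$\nu_{vk}=\tanh\Bigl(\sum\xi\,\operatorname{artanh}\theta\Bigr),$$

where the sum runs over the tokens $(k,\xi)$ generated by $\pi'$ at $v$. Empty sums are zero.

As a function of the hidden signs, the probability of the record is proportional to

$$\prod_{v,k}(1+\mu_{vk}\alpha_{vk})(1+\nu_{vk}s_v\alpha_{vk}).$$

The evaluator's choices and the simulated rewards contribute only factors determined by the record. Averaging over $\alpha$ leaves $\prod_{v,k}(1+s_v\mu_{vk}\nu_{vk})$. Consequently,

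$$m_v:=\mathbb E_0[s_v\mid\text{record}]=\tanh\sum_k\operatorname{artanh}(\mu_{vk}\nu_{vk}),\qquad \frac{d\mathbb P_\pm}{d\mathbb P_0}=\prod_v(1\pm\rho m_v). \tag{22}$$

The Hellinger affinity of $\mathbb P_+$ and $\mathbb P_-$ is therefore

$$\mathbb E_0\prod_v\sqrt{1-\rho^2m_v^2}\ \ge\ 1-\rho^2\,\mathbb E_0\sum_vm_v^2.$$

Success probability $0.72$ forces total variation distance at least $0.44$, and hence affinity at most $\sqrt{1-0.44^2}<0.9$. Thus

$$\rho^2\,\mathbb E_0\sum_vm_v^2\ge0.1. \tag{23}$$

#### A.6.4 Bounding the information at all nodes

Reveal the record one token or observation at a time. Let $t_v$ count the tokens generated by $\pi'$ at $v$. Let $r_{vk}$ be the sum of squared strengths of the observations of $\alpha_{vk}$, and put $r_v=\sum_kr_{vk}$. Always $\sum_vr_v\le n'N'$.

**Concentration.** Except with probability $1/(400n(T'+N'))$ under $\mathbb P_0$, the following bounds hold at all times and for all $v,k$:

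$$\nu_{vk}^2\le C\theta^2\Lambda^2(1+t_v/K'),\qquad \mu_{vk}^2\le C\Lambda r_{vk}. \tag{24}$$

To see this, condition on the hidden signs. The successive pairs $(k,s_v\alpha_{vk}\xi)$ at a node are independent, with a law that does not depend on the node. They can be read from at most $nT'$ tables drawn in advance and assigned to nodes in order of first use. Bernstein's tail bound and a union bound over tables, indices and lengths give

$$\Bigl|\sum\xi\Bigr|\le2\theta t_v/K'+C\sqrt{\Lambda t_v/K'}+C\Lambda.$$

The same argument bounds a sum of $i$ noisy observations of one sign by $\gamma_0i+C\sqrt{i\Lambda}$. Now use $|\tanh x|\le\min(1,|x|)$ and $\min(1,x^2)\le|x|$ to obtain (24).

**Martingale increments.** Each $m_v$ is a martingale under $\mathbb P_0$, starting at zero. For $|a|\le1$, the function $x\mapsto\operatorname{artanh}(a\tanh x)$ is $|a|$-Lipschitz. By (22), a token of index $k$ changes $m_v$ by at most $2\theta|\mu_{vk}|$, and a noisy observation changes it by at most $2\gamma_0|\nu_{vk}|$. An exact observation changes it by at most $\min\{2,2\operatorname{artanh}|\nu_{vk}|\}\le3|\nu_{vk}|$.

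Fix $g\ge1$. Freeze $m_v$ just before an observation that would make $r_v$ exceed $g$, and call the stopped martingale $\overline m_v$. This is a valid stopping rule because the strength is known before the observation is made. In terms of the final counts, let

$$B=\sum_v\min(r_v,g)\,t_v.$$

The index of a new token is uniform given the past. When (24) holds, its conditional expected squared increment is thus at most $C\theta^2\Lambda r_v/K'$. An observation of strength $\gamma$ has squared increment at most $C\gamma^2\theta^2\Lambda^2(1+t_v/K')$. There are at most $n(T'+N')$ increments, each of absolute value at most $2$, so those made while (24) fails contribute at most $0.01$ in expectation. Orthogonality of martingale increments gives

$$\mathbb E_0\sum_v\overline m_v^2\le C\theta^2\Lambda^2\bigl(n'N'+\mathbb E_0B/K'\bigr)+0.01. \tag{25}$$

**Repeated visits.** We have $B\le n'N'+g\sum_v(t_v-1)_+$. The last sum counts tokens generated by $\pi'$ at nodes where it has generated a token before. At each depth there are at most $T'$ such nodes. After $i$ generated tokens, an interaction is at any specified node with probability at most $(3/4)^i$. It therefore meets at most $\sum_{i\ge0}\min\{1,T'(3/4)^i\}\le C\Lambda$ of them in expectation. Hence

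$$\mathbb E_0B\le n'N'+CgT'\Lambda. \tag{26}$$

#### A.6.5 Completing parts (b) and (c)

At the end of the experiment, $m_v^2\le\overline m_v^2+\mathbf 1\{r_v>g\}$. Also $\rho^2\theta^2=(36\epsilon)^2/n'$. Combining (23), (25) and (26) gives

$$0.09\le\rho^2\,\mathbb E_0\#\{v:r_v>g\}+C\epsilon^2\Lambda^3\Bigl(N+\frac{gT}{K'n'}\Bigr). \tag{27}$$

In part (b), each node has a single index. Every step is common, so $r_v\le1$. Taking $g=1$ removes the first term of (27). For $N\le c/(\epsilon^2\Lambda^5)$, the remaining term forces $T\ge cn/(\epsilon^2\Lambda^5)$.

In part (c), common steps contribute at most $\ell$ to each $r_v$. Rare steps contribute at most $N'\ell\gamma_0^2\le4N'\ell^2/n'$ in total over all nodes. Choose

$$g=\ell+\frac{400\rho^2N'\ell^2}{n'}\le C\Lambda^2\Bigl(1+\frac{N\epsilon^2}{nH^2}\Bigr).$$

At most $1/(100\rho^2)$ nodes then have $r_v>g$, so the first term of (27) is at most $0.01$. For $N\le c/(\epsilon^2\Lambda^5)$, we conclude that $T\ge cKn/(g\epsilon^2\Lambda^3)$. Substituting the bound on $g$ proves (11). ∎
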